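# Sparse Multiple Kernel Learning with an Optimal Number of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many kernels a predictor must use in order to compete with the best combination of $s$ kernels from a pool of $m$. We assume nothing about the regression function or the dependence among the kernels. For pools of at least polynomial size in $s$, we determine the minimax excess risk of predictors with at most $d$ kernels, up to constant factors, jointly in $s$, $d$, $m$ and the sample size $N$. The cost of choosing the kernels is of order $N^{-1/2}$ for $d=s$, of order $N^{-2/3}$ for every $s<d<2s$, and of order $N^{-1}$ for $d\ge 2s$. Consequently, the smallest budget that attains the unrestricted minimax rate is $s+1$ for rough kernels and $2s$ for smooth ones. The upper bound comes from subset selection followed by one line search, and the lower bound from error-correcting codes.

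**Keywords:** multiple kernel learning, sparsity, aggregation, minimax rate, generalization bound

## 1. Introduction

Multiple kernel learning (MKL) builds a predictor from a pool of kernels instead of committing to one in advance (Lanckriet et al., 2004). Large pools are statistically cheap: under an $\ell_1$ constraint, the generalization error with $m$ kernels and $N$ examples is $O(\sqrt{\ln m/N})$ (Cortes et al., 2010). However, every kernel that is kept must be evaluated at test time.

For this reason, Jin, Yang and Mahdavi (2013) asked for generalization guarantees for predictors with a prescribed number $d$ of kernels. Their bound for a greedy method requires an independence condition on the kernels, multiplies the approximation error by six, and adds a term of order $d\sqrt{\ln m/N}$. It leaves open what a budget of $d$ kernels can achieve.

We answer this question. Let $\varepsilon=\ln m/N$, and let $\psi$ be the usual rate for fitting $s$ known kernels. For $d>s$, the optimal excess risk over the best $s$-kernel predictor of unit norm is of order

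$$
\min\left\{\sqrt\varepsilon,\ \ \psi+s\varepsilon+\frac{(2s-d)_+}{\big(s(d-s)\big)^{1/3}}\,\varepsilon^{2/3}\right\}. \tag{1}
$$

The last term is the price of the budget. For $s\ge2$, the first extra kernel improves the exponent of the selection cost from $1/2$ to $2/3$. The next $s-2$ improve only the prefactor, and the last improves the exponent to $1$. To our knowledge, the intermediate rate and the necessity of $2s$ are new even for sparse linear regression.

Earlier work treats related questions. Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Suzuki and Sugiyama (2013) prove fast rates for sparse MKL without a budget on the output. The last of these obtains $\psi+s\varepsilon$ for well-specified models under a restricted eigenvalue condition. Greedy and thresholding methods control the size of the output, but their multiplicative sparsity guarantees depend on a condition number (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2020). Yuan and Li (2022) prove $N^{-1/2}$ excess risk bounds for hard thresholding, and fast rates under further assumptions. For finite dictionaries and unrestricted outputs, the optimal rates of sparse aggregation are known (Rigollet and Tsybakov, 2011; Rakhlin et al., 2017).

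The closest work is that of Gaïffas and Lecué (2011), who ask how many functions are needed to compete optimally with the best *single* function of a dictionary. The answer is two. One function gives only $\sqrt\varepsilon$ (Juditsky et al., 2008), while the star algorithm of Audibert (2007) gives $\varepsilon$. Combining that algorithm with the subset-wise fitting of Rakhlin et al. (2017) shows that $2s$ functions suffice against $s$. Our algorithm builds on both ideas. The range $s<d<2s$, which is empty when $s=1$, requires new arguments.

**Outline of contributions.**

- We give an algorithm that uses at most $d$ kernels and attains (1) with high probability, for arbitrarily dependent kernels.
- We prove a matching lower bound for all $d$-kernel learners, including randomized ones with unbounded coefficients. We also determine the rate for $d\le s$.
- We show that, under an independence condition, one extra kernel already gives a selection cost of order $1/N$.

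Section 2 defines the problem and Section 3 gives a baseline. Section 4 presents the algorithm and the two bounds. Section 5 concludes, and the appendices prove the lemmas.

## 2. Problem Setting: MKL with a Kernel Budget

We observe $N$ independent examples $(\mathbf x_i,y_i)$ from a distribution $P$ with $|y|\le1$. The pool consists of measurable kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_j(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert spaces $\mathcal H_j$. Throughout, $m\ge\max(2,s)$ and $N\ge\max(2,\ln m)$.

A predictor is a sum $f=\sum_jf_j$ with $f_j\in\mathcal H_j$, given together with its decomposition. We write

$$
\|f\|=\sum_j\|f_j\|_{\mathcal H_j},\qquad J(f)=\{j:f_j\ne0\},\qquad \mathcal E(f)=\mathrm E(f(\mathbf x)-y)^2 .
$$

Note that $|f(\mathbf x)|\le\|f\|$. We use $\|\cdot\|_P$ for the $L_2(P)$ norm and $\|\cdot\|_2$ for the Euclidean norm. Define

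$$
\mathcal F(S)=\{f:\|f\|\le1,\ J(f)\subseteq S\},\qquad \mathcal F_s=\bigcup_{|S|=s}\mathcal F(S),\qquad \mathcal E_s^*=\inf_{f\in\mathcal F_s}\mathcal E(f).
$$

Let $\mu_{j,1}\ge\mu_{j,2}\ge\cdots$ be the eigenvalues of the integral operator of $\kappa_j$ under $P$. We assume that, for some $\alpha\in(1/2,\infty]$,

$$
\mu_{j,i}\le i^{-2\alpha}\quad\text{for all } i,j. \tag{2}
$$

The case $\alpha=\infty$ means that all kernels have rank at most one. It includes sparse linear regression on $[-1,1]^m$.

A *$d$-kernel learner* is a possibly randomized rule that returns $\hat f$ with $|J(\hat f)|\le d$. Neither $\|\hat f\|$ nor the running time is restricted. We study

$$
V(s,d)=\sup_{\text{pools}}\ \inf_{d\text{-kernel learners}}\ \sup_{P\text{ satisfying (2)}}\ \big[\mathrm E\,\mathcal E(\hat f)-\mathcal E_s^*\big].
$$

We use the abbreviations

$$
\varepsilon=\frac{\ln m}N,\qquad \psi=s^{\frac{2\alpha-1}{2\alpha+1}}N^{-\frac{2\alpha}{2\alpha+1}},\qquad k=d-s,\qquad q=(2s-d)_+,
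$$

with $\psi=s/N$ when $\alpha=\infty$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\alpha$.

## 3. Warmup: Thinning and a Baseline Bound

We begin with a procedure for removing kernels from a predictor. It combines Maurey's sampling argument with the pivotal sampling of Deville and Tillé (1998).

Write $g\in\mathcal F_s$ as a list of nonzero terms $wu$, where $w>0$ and $u$ has unit norm in its own space. Take the two terms $wu$ and $w'u'$ of smallest weight, breaking ties by a fixed rule. Replace them by $(w+w')u$ with probability $w/(w+w')$, and by $(w+w')u'$ otherwise. Repeat until at most $p$ terms remain. We call each possible outcome a *$p$-thinning* of $g$.

**Lemma 1.** *Let $1\le p\le s$. Every $g\in\mathcal F_s$ has at most $2^{s-p}$ $p$-thinnings, all in $\mathcal F_p$. For every $\mathbf x$, the random outcome $h$ satisfies*

$$
\mathrm E\,h(\mathbf x)=g(\mathbf x),\qquad \mathrm{Var}\,h(\mathbf x)\le4\left(\frac1p-\frac1s\right).
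$$

**Proof.** There are at most $s-p$ binary choices, and each preserves the total weight. The successive values at $\mathbf x$ form a martingale. When $i$ terms remain we have $w+w'\le2/i$, so the next increment has conditional variance $ww'(u(\mathbf x)-u'(\mathbf x))^2\le4/i^2$. Finally, $\sum_{i=p+1}^s i^{-2}\le1/p-1/s$. ∎

Cortes et al. (2010) show that $\{f:\|f\|\le1\}$ has Rademacher complexity at most $C\sqrt\varepsilon$. Let $\mathcal E_N$ be the empirical risk. By contraction and McDiarmid's inequality, for $A\ge1$ and with probability at least $1-m^{-A}$,

$$
\sup_{\|f\|\le2}|\mathcal E(f)-\mathcal E_N(f)|\le C\sqrt{A\varepsilon}. \tag{3}
$$

**Proposition 2.** *For $d\le s$, a minimizer $\hat f$ of $\mathcal E_N$ over $\mathcal F_d$ satisfies*

$$
\mathrm E\,\mathcal E(\hat f)-\mathcal E_s^*\le4\left(\frac1d-\frac1s\right)+C\sqrt\varepsilon .
$$

**Proof.** Lemma 1 gives $\mathcal E_d^*\le\mathcal E_s^*+4(1/d-1/s)$. Now apply (3). ∎

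## 4. A Minimax Optimal Algorithm for Sparse MKL

We first explain the exponent $2/3$ informally. Suppose that two $s$-kernel predictors at distance $\rho$ have nearly equal risk. Choosing between them costs about $\rho/\sqrt N$. Averaging them gains about $\rho^2$, but needs $2s$ kernels. With fewer kernels, we can still take a step of length $t$ from one predictor toward a thinning of the other. This gains about $t\rho^2-t^2$, which is of order $\rho^4$ for the best $t$. The largest value of $\rho/\sqrt N-\rho^4$ is of order $N^{-2/3}$.

---

**Algorithm 1: Subset Selection with a Thinned Line Search**

1. **Input:** integers $d>s$. Take disjoint subsamples $\mathcal D_1,\mathcal D_2$ of size $\lfloor N/2\rfloor$. Let $\widehat{\mathcal E}$ be the empirical risk on $\mathcal D_2$.
2. For each $S$ with $|S|=s$, compute a *candidate* $g_S$ by least squares over $\mathcal F(S)$ on $\mathcal D_1$.
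3. Let $\hat g=g_{\hat S}$ minimize $\widehat{\mathcal E}$ among the candidates.
4. Let $\mathcal G$ consist of the candidates and, if $k<s$, all their $k$-thinnings.
5. **Output** a minimizer $\hat f$ of $\widehat{\mathcal E}$ over
$$\{(1-t)\hat g+th:\ t\in[0,1],\ h\in\mathcal G,\ |\hat S\cup J(h)|\le d\}.$$

---

The output has at most $d$ kernels and norm at most one. The algorithm does not need to know $\alpha$.

### 4.1 Generalization Bound

**Theorem 3.** *Let $d>s$ and $A\ge1$. With probability at least $1-m^{-A}$, the output of Algorithm 1 satisfies*

$$
\mathcal E(\hat f)-\mathcal E_s^*\le C\min\left\{\sqrt{A\varepsilon},\ \ \psi+As\varepsilon+\frac{q}{(sk)^{1/3}}(A\varepsilon)^{2/3}\right\}.
$$

The proof uses two lemmas. The first, proved in Appendix A, bounds the cost of fitting a known subset.

**Lemma 4.** *For each fixed $S$ of size $s$, with probability at least $1-m^{-A}$,*

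$$
\mathcal E(g_S)\le\inf_{\mathcal F(S)}\mathcal E+C(\psi+As\varepsilon).
$$

Now condition on $\mathcal D_1$. Let $g^T$ have the smallest true risk among the candidates $g_S$ with $S\supseteq T$, and put $g^*=g^\emptyset$. Let $\|\cdot\|_{\mathcal D}$ be the empirical $L_2$ norm on $\mathcal D_2$, and define

$$
\nu(f,g)=[\mathcal E(f)-\mathcal E(g)]-[\widehat{\mathcal E}(f)-\widehat{\mathcal E}(g)],\qquad a=\sqrt{As\varepsilon},\qquad b=\sqrt{Aq\varepsilon}.
$$

**Lemma 5.** *With probability at least $1-m^{-A}$, both of the following hold.*

*(i) For all $g,h\in\mathcal G$ and all $f$ on the segment $[g,h]$, we have $|\nu(f,g)|\le C(a\|f-g\|_{\mathcal D}+a^2)$.*

*(ii) For all $T$ of size $q$, we have $|\nu(g^T,g^*)|\le C(b\|g^T-g^*\|_{\mathcal D}+b^2)$.*

The proof is in Appendix B. Two candidates that share $q$ kernels can be averaged within the budget. This is why only the smaller deviation $b$ will enter the slow term.

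**Proof of Theorem 3.** Replacing $A$ by $A+2$ lets us intersect the events below at the cost of a constant factor. Define the gain $G=\widehat{\mathcal E}(g^*)-\widehat{\mathcal E}(\hat f)$. Then

$$
G\ge\widehat{\mathcal E}(\hat g)-\widehat{\mathcal E}(\hat f)\ge0.
$$

Together with (3) on both subsamples, this gives the bound $C\sqrt{A\varepsilon}$. For the other bound, apply Lemma 4 to an optimal subset. It remains to bound $\mathcal E(\hat f)-\mathcal E(g^*)$.

Fix $T\subseteq\hat S$ with $|T|=q$. Then

$$
\mathcal E(\hat f)-\mathcal E(g^*)=-G+\nu(\hat f,\hat g)+\nu(\hat g,g^T)+\nu(g^T,g^*). \tag{4}
$$

We bound the three relevant distances in terms of $G$.

First, $\hat f$ is the empirical projection of the labels onto a segment containing $\hat g$. Hence $\|\hat f-\hat g\|_{\mathcal D}^2\le G$.

Second, $|\hat S\cup J(g^T)|\le2s-q\le d$, so the midpoint of $\hat g$ and $g^T$ is feasible in step 5. Since $\mathcal E(g^T)\le\mathcal E(\hat g)$,

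$$
\tfrac14\|\hat g-g^T\|_{\mathcal D}^2\le\tfrac12\big[\widehat{\mathcal E}(\hat g)+\widehat{\mathcal E}(g^T)\big]-\widehat{\mathcal E}(\hat f)\le G+\tfrac12\nu(\hat g,g^T).
$$

Lemma 5(i) then gives $\|\hat g-g^T\|_{\mathcal D}^2\le C(G+a^2)$.

Put $\rho=\|\hat g-g^*\|_{\mathcal D}$. Using Lemma 5, the triangle inequality and $b\le a$ in (4), we obtain

$$
\mathcal E(\hat f)-\mathcal E(g^*)\le-G+C\big(a\sqrt G+a^2+b\rho\big). \tag{5}
$$

If $q=0$, the right side is at most $Ca^2$ and we are done.

Third, suppose that $q\ge1$, and put $v=4(1/k-1/s)=4q/(sk)$. Let $h$ be a random $k$-thinning of $g^*$. The whole segment $[\hat g,h]$ is feasible in step 5. Averaging over $h$ with Lemma 1 gives, for $t\in[0,1]$,

$$
\widehat{\mathcal E}(\hat f)\le\widehat{\mathcal E}\big((1-t)\hat g+tg^*\big)+t^2v\le\widehat{\mathcal E}(g^*)-t(1-t)\rho^2+t^2v .
$$

The choice $t=\rho^2/(2\rho^2+2v)$ yields $G\ge\rho^4/(4\rho^2+4v)$, and so $\rho^2\le4G+2\sqrt{Gv}$. Substituting in (5) and applying Young's inequality,

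$$
\mathcal E(\hat f)-\mathcal E(g^*)\le-G+C\big(a\sqrt G+a^2+b(Gv)^{1/4}\big)\le C\big(a^2+b^{4/3}v^{1/3}\big).
$$

This is the claimed bound. ∎

A small variant of the algorithm benefits from independence among the kernels. A *crossover* of two candidates $g,g'$ is a predictor $\sum_{j\notin U}g_j+\sum_{j\in U}g'_j$ with $U\subseteq[m]$.

**Proposition 6.** *Add all crossovers to $\mathcal G$. Then Theorem 3 still holds. Suppose in addition that, for some $\gamma\ge1$,*

$$
\sum_j\|f_j\|_P^2\le\gamma^2\|f\|_P^2\quad\text{whenever } |J(f)|\le2s .
$$

*Then, with probability at least $1-m^{-A}$,*

$$
\mathcal E(\hat f)-\mathcal E_s^*\le C\left(\psi+\Big(s+\frac{\gamma^2q^2}{k}\Big)A\varepsilon\right).
$$

The proof is in Appendix B. We do not claim that the dependence on $\gamma$ is optimal.

### 4.2 Matching Lower Bound

The following theorem is our main result.

**Theorem 7.** *There is an absolute constant $C_0$ such that, for all $s,d\ge1$, $m\ge(2s)^{C_0}$ and $N\ge\ln m$,*

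$$
V(s,d)\asymp
\begin{cases}
\dfrac1d-\dfrac1s+\sqrt\varepsilon, & d\le s,\\[3mm]
\min\left\{\sqrt\varepsilon,\ \ \psi+s\varepsilon+\dfrac{(2s-d)_+}{(s(d-s))^{1/3}}\,\varepsilon^{2/3}\right\}, & d>s.
\end{cases}
$$

Comparing $N^{-2\alpha/(2\alpha+1)}$ with $N^{-1/2}$ and $N^{-2/3}$ gives the number of kernels needed.

**Corollary 8.** *Fix $s$ and $m\ge(2s)^{C_0}$, and let $N\to\infty$. The smallest $d$ with $V(s,d)=O(V(s,m))$ is $s+1$ if $\alpha\le1$, and $2s$ if $\alpha>1$.*

**Remark:** First, the lower bounds use binary labels and hold even if the distribution of $\mathbf x$ is known. Second, all terms except $\psi$ are obtained with rank-one kernels $\phi_j(\mathbf x)\phi_j(\mathbf x')$. Taking $(\phi_j(\mathbf x))_j$ as the input shows that the case $\alpha=\infty$ holds for ordinary sparse regression on $[-1,1]^m$. There, whenever $s^2\varepsilon\to0$, the rate $s\varepsilon$ requires $d\ge(2-o(1))s$ variables.

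For the lower bound we need many nearly tied $s$-kernel predictors that cannot be usefully mixed within the budget. We index them by the words of a code.

**Lemma 9.** *There are absolute constants $\delta\in(0,1)$ and $\Delta$ with the following property. For every $n\ge1000$ there are a vector $\mathbf b$ and a $0/1$ matrix $H$ with $n$ columns, at most $8$ ones per column, and between $1$ and $\Delta$ ones per row, such that:*

*(i) the set $\mathcal C=\{\mathbf c\in\{\pm1\}^n:H\mathbf c=\mathbf b\}$ has at least $2^ne^{-n/16}$ elements;*

*(ii) for all $\mathbf z\in\mathbb R^n$ and $U\subseteq[n]$ with $|U|\le\delta n$,*

$$
\sum_{i\in U}(1-z_i^2)\le C\sqrt{|U|}\,\Big(\|H\mathbf z-\mathbf b\|_2^2+\sum_{i\notin U}(|z_i|-1)^2\Big)^{1/2}.
$$

Let $s\le d<2s$, so that $k+q=s$. Put $L=\lfloor\log_2(m/s)\rfloor$. For $C_0$ large enough, $L\asymp\ln m$ and $L\ge\max(1000,\,2\delta^{-1}\ln s)$. Define

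$$
B=\begin{cases}s,&k\le\delta s/2,\\ \lceil\delta q/16\rceil,&k>\delta s/2,\end{cases}
\qquad R=\lfloor s/B\rfloor,\qquad s'=RB,\qquad n=BL.
$$

In both cases $B\asymp q$ and $s/2\le s'\le s$.

Color the $n$ bit positions with $L$ colors, using each color $B$ times. A *layer* is a partition of the positions into $B$ *blocks*, each containing one position of every color. We use $R$ layers, and hence $s'$ blocks. Write $I_u$ for the positions of block $u$.

There will be one rank-one kernel for each pair $(u,\mathbf a)$ with $\mathbf a\in\{\pm1\}^{I_u}$. This uses $s'2^L\le m$ kernels, and the remaining kernels are zero.

For a coefficient vector $\mathbf w=(w_{u,\mathbf a})$, define

$$
\sigma_u=\sum_{\mathbf a}w_{u,\mathbf a},\qquad z_i^\ell=\sum_{\mathbf a}w_{u(\ell,i),\mathbf a}\,a_i,\qquad \bar{\mathbf z}=\frac1R\sum_{\ell=1}^R\mathbf z^\ell,
$$

where $u(\ell,i)$ is the block of layer $\ell$ that contains $i$. Define a penalty and a gain by

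$$
Q(\mathbf w)=\|\boldsymbol\sigma-\mathbf 1\|_2^2+\frac1L\sum_\ell\|\mathbf z^\ell-\bar{\mathbf z}\|_2^2+\frac RL\|H\bar{\mathbf z}-\mathbf b\|_2^2,
\qquad
G(\mathbf w)=\|\boldsymbol\sigma\|_2^2-\frac RL\|\bar{\mathbf z}\|_2^2 .
$$

For $\mathbf c\in\mathcal C$, let $\mathbf w^{\mathbf c}$ put weight one on $(u,\mathbf c|_{I_u})$ in every block $u$. Then $Q(\mathbf w^{\mathbf c})=G(\mathbf w^{\mathbf c})=0$. Averaging the vectors of two distinct codewords gives $G>0$ with $Q=0$. The next lemma shows that this is impossible within the budget.

**Lemma 10.** *Let $W=sk/q$. The layers can be chosen so that every real vector $\mathbf w$ with at most $d$ nonzero entries satisfies*

$$
G(\mathbf w)\le C\big(\sqrt{WQ(\mathbf w)}+Q(\mathbf w)\big).
$$

The last two lemmas turn this structure into a learning problem.

**Lemma 11.** *Let $0<\lambda,\mu\le1/2$. There are an absolute constant $K\ge5$, a distribution of $\mathbf x$, functions $|\phi_{u,\mathbf a}|\le1$, and regression functions*

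$$
\eta_{\mathbf c}=\eta_0+\beta\sum_{i=1}^nc_ie_i\quad(\mathbf c\in\mathcal C),\qquad 0<\beta\le\frac{\mu}{K\sqrt{\lambda s'n}},
$$

*where the $e_i$ are orthonormal and $|\eta_0|,|\eta_{\mathbf c}|\le1/2$, with the following property. If $\mathrm E[y\mid\mathbf x]=\eta_{\mathbf c}(\mathbf x)$ and $f_{\mathbf w}=\frac1{s'}\sum w_{u,\mathbf a}\phi_{u,\mathbf a}$, then*

$$
(Ks')^2\big[\mathcal E(f_{\mathbf w})-\mathcal E(f_{\mathbf w^{\mathbf c}})\big]=Q(\mathbf w)-\lambda G(\mathbf w)+\frac{\mu s'}n\|\bar{\mathbf z}-\mathbf c\|_2^2. \tag{6}
$$

**Lemma 12.** *Let $\mathbf c$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^ne^{-n/16}$. Let $\mathbf x$ have a fixed distribution, and let $y\in\{\pm1\}$ have conditional mean $\eta_0+\beta\sum_ic_ie_i$. Suppose that the $e_i$ are orthonormal, $|\eta_0|\le1/2$ and $0<\beta\le1/(5\sqrt N)$. Then every estimator $\hat{\mathbf c}\in\mathbb R^n$ based on $N$ examples satisfies $\mathrm E\|\hat{\mathbf c}-\mathbf c\|_2^2\ge3n/4$.*

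Lemmas 9 and 10 are proved in Appendix C, and Lemmas 11 and 12 in Appendix D.

**Proof of Theorem 7.** The upper bounds follow from Proposition 2 and from integrating Theorem 3 over $A$. We prove the lower bound one term at a time. Below, the variables $\xi$ are independent uniform signs that form part of $\mathbf x$.

*Step 1: the two standard terms.* Use Lemma 12 on the full cube with $\eta_0=0$ and $\beta=1/(5\sqrt N)$. If every $\eta_{\mathbf c}$ lies in $\mathcal F_s$, the excess risk equals $\|\hat f-\eta_{\mathbf c}\|_P^2$. Bessel's inequality with $\hat c_i=\langle\hat f,e_i\rangle_P/\beta$ then gives $V(s,d)\gtrsim n/N$ for every $d$. We apply this twice.

First let $\chi$ be uniform on $[L]$ and let $s_0=\min(s,\lceil\sqrt{N/L}\rceil)$. For $u\le s_0$ and $\mathbf a\in\{\pm1\}^L$, take the rank-one kernel with feature $a_\chi\xi_u$. Let $e_{u,t}=\sqrt L\,\mathbf 1[\chi=t]\,\xi_u$ for $t\in[L]$. Each $\eta_{\mathbf c}$ uses $s_0$ kernels and has norm $s_0\beta\sqrt L\le1/2$, because $L\le2N$. Thus

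$$
V(s,d)\gtrsim s_0L/N\gtrsim\min(s\varepsilon,\sqrt\varepsilon).
$$

This settles the case $d\ge s$ when $s^2\varepsilon>1$. For the rest of Steps 1 and 2, assume $s^2\varepsilon\le1$.

Next let $\alpha<\infty$ and $p=\lfloor(N/s^2)^{1/(2\alpha+1)}\rfloor\ge1$. For $j\le s$, take

$$
\kappa_j(\mathbf x,\mathbf x')=p^{-2\alpha}\sum_{i\le p}\xi_{j,i}\xi'_{j,i},\qquad e_{j,i}=\xi_{j,i}.
$$

These kernels are bounded by one and satisfy (2). Also $\|\eta_{\mathbf c}\|=s\beta p^{\alpha+1/2}\le1/5$. Hence $V(s,d)\gtrsim sp/N\asymp\psi$. When $\alpha=\infty$, we already have $\psi\le s\varepsilon$.

*Step 2: the price of the budget.* Let $s\le d<2s$. Use the layers of Lemma 10 and the rank-one kernels with the features of Lemma 11, taking

$$
\lambda=c_1\min\big\{1,\ s'(n/N)^{1/3}W^{-2/3}\big\},\qquad \mu=\sqrt{\lambda s'n/N}.
$$

Here $c_1\le1/8$ is a small absolute constant, and $\lambda=c_1$ if $W=0$. Since $s'n/N\le2s^2\varepsilon\le2$, we have $\mu\le1/2$. Moreover, $\beta\le1/(5\sqrt N)$.

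A $d$-kernel learner returns some $f_{\mathbf w}$ with at most $d$ nonzero coefficients. For small $c_1$, Lemma 10 and Young's inequality give $Q-\lambda G\ge-C\lambda^2W$. Each $f_{\mathbf w^{\mathbf c}}$ belongs to $\mathcal F_s$. Average (6) over a uniform $\mathbf c\in\mathcal C$ and apply Lemma 12 with $\hat{\mathbf c}=\bar{\mathbf z}$. This gives

$$
(Ks')^2\,V(s,d)\ge\tfrac34\mu s'-C\lambda^2W .
$$

Our choice of $\lambda$ ensures $\lambda^2W\le c_1^{3/2}\mu s'$. For small $c_1$, and since $n\asymp q\ln m$,

$$
V(s,d)\gtrsim\frac\mu{s'}\asymp\min\left\{\sqrt{\frac{q\varepsilon}s},\ \frac{q\,\varepsilon^{2/3}}{(sk)^{1/3}}\right\}. \tag{7}
$$

If $q\ge s/2$, the first entry is of order $\sqrt\varepsilon$. If $q<s/2$, the second entry is the smaller, because the sixth power of its ratio to the first is $q^3s\varepsilon/k^2\le s^2\varepsilon\le1$. So the first entry of (7) may be replaced by $\sqrt\varepsilon$. With Step 1, this proves the theorem for $d>s$. For $k=0$ it gives $V(s,s)\gtrsim\sqrt\varepsilon$.

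*Step 3: $d<s$.* We have $V(s,d)\ge V(d,d)\gtrsim\sqrt\varepsilon$. For the remaining term, let $p=\min(s,2d)$, take the features $\xi_1,\dots,\xi_p$, and let the regression function be their average. Every $d$-kernel predictor then has excess risk at least $(p-d)/p^2\ge\frac14(1/d-1/s)$. ∎

**Remark:** We have not optimized $C_0$, and the exponent $2/3$ does not require a large pool. Take $B=L=1$ and omit $H$. Step 2 then goes through with $W=s^2$, since one block covers every position. It gives $V(s,2s-1)\gtrsim(sN)^{-2/3}$ for $N\ge s^2$ with only $m=2s$ kernels.

## 5. Conclusion

We have determined the minimax excess risk of sparse MKL for every kernel budget, without assumptions on the dependence among kernels. One extra kernel reduces the selection cost from $N^{-1/2}$ to $N^{-2/3}$, and the exponent does not improve again until the budget doubles.

These results are statistical. Algorithm 1 enumerates $\binom ms$ subsets, and the hardness results of Foster et al. (2015) suggest that superpolynomial time is needed for general pools. It remains open which structured pools admit the same rates in polynomial time.

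## Appendix A. [Proof of Lemma 4]

In this appendix $n=\lfloor N/2\rfloor$, $\|\cdot\|_n$ is the empirical norm on $\mathcal D_1$, and $\boldsymbol\xi$ is a vector of Rademacher signs. Let $f^\circ$ minimize $\mathcal E$ over the convex class $\mathcal F(S)$. Define

$$
\mathfrak R(\rho)=\mathrm E\sup\Big\{\frac1n\sum_i\xi_ih(\mathbf x_i):\ h\in\mathcal F(S)-f^\circ,\ \|h\|_P\le\rho\Big\}.
$$

We use Corollary 5.3 of Bartlett et al. (2005) in the following form. Suppose that a convex class and the labels take values in $[-1,1]$, and that $\mathfrak R(\rho)\le\rho\sqrt\theta+\theta$ for all $\rho>0$. Then least squares has excess risk at most $C(\theta+t/n)$ with probability at least $1-e^{-t}$. It therefore suffices to find such a $\theta\lesssim\psi+s\varepsilon$.

Let $p=\lceil\max\{\ln(2s),(N/s^2)^{1/(2\alpha+1)}\}\rceil$. Let $\widehat K_j$ be the kernel matrix divided by $n$, with eigenvalues $\hat\mu_{j,i}$, and put

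$$
\tau=\max_{j\in S}\sum_{i>p}\hat\mu_{j,i}.
$$

Let $\Pi$ project $\mathbb R^n$ onto the joint span of the top $2p$ eigenvectors of the matrices $\widehat K_j$, $j\in S$. It has rank at most $2sp$. The matrices $M_j=\widehat K_j^{1/2}(I-\Pi)$ satisfy $\|M_j\|_F^2\le\tau$ and $\|M_j\|_{\rm op}^2\le\tau/p$. Since $\|h\|\le2$,

$$
\frac1n\sum_i\xi_ih(\mathbf x_i)\le\frac1{\sqrt n}\Big(\|h\|_n\|\Pi\boldsymbol\xi\|_2+2\max_{j\in S}\|M_j\boldsymbol\xi\|_2\Big).
$$

A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Hence

$$
\mathrm E_{\boldsymbol\xi}\max_j\|M_j\boldsymbol\xi\|_2\le\sqrt\tau+C\sqrt{\tau\ln(2s)/p}\le C\sqrt\tau .
$$

By Ky Fan's principle, $\sum_{i>p}\hat\mu_{j,i}$ is at most the trace of the empirical covariance operator on the orthogonal complement, in $\mathcal H_j$, of the top $p$ population eigenvectors. That trace is an average of $n$ independent $[0,1]$-valued variables with mean $\sum_{i>p}\mu_{j,i}$. Bernstein's inequality and (2) give

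$$
\mathrm E\,\tau\lesssim p^{1-2\alpha}+\ln(2s)/n,
$$

where the first term is absent if $\alpha=\infty$. By the choice of $p$, we get $\sqrt{\mathrm E\tau/n}\lesssim sp/n$.

Symmetrization and contraction give $\mathrm E\sup_h\|h\|_n^2\le\rho^2+C\mathfrak R(\rho)$. Therefore

$$
\mathfrak R(\rho)\le\sqrt{2sp/n}\,\sqrt{\rho^2+C\mathfrak R(\rho)}+Csp/n .
$$

Solving this inequality shows that we may take $\theta=Csp/n\lesssim\psi+s\varepsilon$. ∎

## Appendix B. [Proofs of Lemma 5 and Proposition 6]

**Proof of Lemma 5.** Fix $g,h$ bounded by $2$, and write $\ell_g=(g(\mathbf x)-y)^2$. Both $|\ell_h-\ell_g|$ and $(h-g)^2$ are at most $6|h-g|\le24$. By Bernstein's inequality, with probability at least $1-4e^{-u}$,

$$
|\nu(h,g)|+\big|\|h-g\|_P^2-\|h-g\|_{\mathcal D}^2\big|\le C\big(\|h-g\|_P\sqrt{u/N}+u/N\big). \tag{8}
$$

This implies $\|h-g\|_P\le2\|h-g\|_{\mathcal D}+C\sqrt{u/N}$. So (8) also holds with the empirical norm on the right.

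Since $|\mathcal G|\le m^{Cs}$, taking $u=CAs\ln m$ covers all pairs in $\mathcal G$. For $f=(1-t)g+th$ we have

$$
\ell_f-\ell_g=t(\ell_h-\ell_g)-t(1-t)(h-g)^2,
$$

which gives (i). If $q\ge1$, taking $u=CAq\ln m$ covers the at most $m^q$ pairs in (ii). If $q=0$, then $g^T=g^*$ and (ii) is trivial. ∎

**Proof of Proposition 6.** There are at most $(2m)^{2s}$ crossovers, each of norm at most $2$. Thus Lemma 5 and the proof of Theorem 3 are unchanged. For the second claim we may assume $q\ge1$, so that $s\ge2$. By (5), we may also assume $\rho\ge a$.

Put $\zeta_j=g_j^*-\hat g_j$. The function $\sum_j\zeta_j^2$ is bounded by $4$. Bernstein's inequality, applied to all pairs of candidates, together with the hypothesis and (8), gives

$$
\sum_j\|\zeta_j\|_{\mathcal D}^2\le2\sum_j\|\zeta_j\|_P^2+Ca^2\le C\gamma^2\rho^2 .
$$

Write $g^*=g_{S^*}$ and $\pi=k/s$. Form $U$ from a uniform $k$-subset of $S^*$, adding each element of $\hat S\setminus S^*$ independently with probability $\pi$. The covariance matrix of the membership indicators is at most $2\pi(1-\pi)I$.

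The crossover $h=\hat g+\sum_{j\in U}\zeta_j$ is feasible in step 5 and has mean $(1-\pi)\hat g+\pi g^*$. Take a step of length $t/\pi$ toward $h$ and average over $U$. For $0\le t\le\pi$, this gives

$$
G\ge t(1-t)\rho^2-2t^2\frac qk\sum_j\|\zeta_j\|_{\mathcal D}^2\ge(t-\Lambda t^2)\rho^2,
\qquad \Lambda=1+\frac{C\gamma^2q}k\ge\frac1\pi .
$$

The choice $t=1/(2\Lambda)$ yields $\rho^2\le4\Lambda G$. The right side of (5) is then at most $C(a^2+\Lambda b^2)$, as required. ∎

## Appendix C. [Proofs of Lemmas 9 and 10]

The matrix $H$ is the check matrix of an expander code (Sipser and Spielman, 1996). Part (ii) of Lemma 9 adapts the $\ell_1$ argument of Berinde et al. (2008) to distances modulo $2$. The pigeonhole choice of $\mathbf b$ is in the spirit of Dumer et al. (2003), and the layers follow the distance amplification of Alon et al. (1992).

**Proof of Lemma 9.** Put $\zeta=10^{-3}$, $\delta=2^{-18}\zeta^2$ and $\Delta=8000$. Start with $\lceil\zeta n\rceil$ rows. Let each column choose $8$ rows independently and uniformly, and put ones in the chosen rows. Let $\Gamma(U)$ be the set of rows meeting a set $U$ of columns.

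If $|U|=p$ and $|\Gamma(U)|<6p$, then at least $2p$ of the $8p$ choices repeat an earlier choice. The probability that this happens for some $U$ with $|U|\le\delta n$ is at most

$$
\sum_{1\le p\le\delta n}\Big(\frac{en}p\Big)^p2^{8p}\Big(\frac{8p}{\zeta n}\Big)^{2p}\le\sum_{p\ge1}4^{-p}<1.
$$

Fix a matrix with $|\Gamma(U)|\ge6|U|$ for all such $U$. Delete the empty rows, and split each other row into as few rows as possible with at most $\Delta$ ones each. This preserves the expansion and leaves at most $3\zeta n$ rows.

As $\mathbf c$ ranges over $\{\pm1\}^n$, the vector $H\mathbf c$ takes at most $(\Delta+1)^{3\zeta n}\le e^{n/16}$ values. Choosing $\mathbf b$ as its most frequent value proves (i).

For (ii), let $\mathbf z'$ agree with $\mathbf z$ on $U$, and round the other coordinates to a nearest sign. Fix $\mathbf c\in\mathcal C$ and put $\omega_i=\operatorname{dist}(z_i'-c_i,2\mathbb Z)$. Then $\omega_i=0$ outside $U$, and $1-z_i^2\le2\omega_i$ on $U$.

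Since $H\mathbf z'-\mathbf b=H(\mathbf z'-\mathbf c)$, the triangle inequality modulo $2$ gives, for each row $r$,

$$
|(H\mathbf z'-\mathbf b)_r|\ge2\max_{i:H_{ri}=1}\omega_i-\sum_{i:H_{ri}=1}\omega_i .
$$

By expansion,

$$
\sum_{r\in\Gamma(U)}\max_{i:H_{ri}=1}\omega_i=\int_0^\infty|\Gamma(\{i:\omega_i>t\})|\,dt\ge6\sum_i\omega_i .
$$

Each column has at most $8$ ones. Summing over $r\in\Gamma(U)$ and applying the Cauchy–Schwarz inequality therefore gives

$$
4\sum_i\omega_i\le\sqrt{8|U|}\,\|H\mathbf z'-\mathbf b\|_2\le\sqrt{8|U|}\big(\|H\mathbf z-\mathbf b\|_2+\sqrt{8\Delta}\,\|\mathbf z-\mathbf z'\|_2\big),
$$

where we used $\|H\|_{\rm op}\le\sqrt{8\Delta}$. This proves (ii). ∎

**Proof of Lemma 10.** If a block $u$ of layer $\ell$ has at most one nonzero coefficient, then

$$
|z_i^\ell|=|\sigma_u|\quad\text{for all } i\in I_u. \tag{9}
$$

*Case 1: $k\le\delta s/2$.* There is one layer, so we write $\mathbf z=\bar{\mathbf z}$. Let $M$ be the set of blocks that do not have exactly one nonzero coefficient, and let $U=\bigcup_{u\in M}I_u$.

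Each empty block contributes $1$ to $Q$, so there are at most $Q$ of them. The budget $s+k$ then allows at most $k+Q$ blocks with two or more nonzero coefficients. Hence $|M|\le k+2Q$.

By (9), blocks outside $M$ contribute nothing to $G$. Thus

$$
G=\sum_{u\in M}(\sigma_u^2-1)+\frac1L\sum_{i\in U}(1-z_i^2).
$$

The first term is at most $2\sqrt{|M|Q}+Q$. If $|M|>\delta s$, then $k<|M|/2$, and the second term is at most $|M|\le4Q$.

Otherwise $|U|\le\delta n$. We have $\|H\mathbf z-\mathbf b\|_2^2\le LQ$, and (9) gives $\sum_{i\notin U}(|z_i|-1)^2\le LQ$. Lemma 9 then bounds the second term by $C\sqrt{|M|Q}$.

In either case $G\le C(\sqrt{kQ}+Q)$. This suffices because $k\le W$.

*Case 2: $k>\delta s/2$.* Put $p=\lceil q/4\rceil$. We first choose the layers so that any $p$ blocks cover all but at most $\delta n$ positions. This is automatic if $B=1$.

If $B\ge2$, then $B\le2(B-1)\le\delta q/8\le\delta p/2$. For each layer and color independently, assign the $B$ positions of that color to the blocks by a uniform bijection. Suppose that a fixed set $U$ contains a fraction $\theta_t$ of the positions of color $t$. Then $p$ fixed blocks all miss $U$ with probability at most

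$$
\prod_t(1-\theta_t)^p\le e^{-p|U|/B}.
$$

A union bound over the choices of blocks and the sets with $|U|>\delta n$ bounds the failure probability by $s^p2^{BL}e^{-\delta pL}$. This is less than one, because $\ln s\le\delta L/2$ and $B\le\delta p/2$. Fix layers with the covering property.

At most $d/2=s-q/2$ blocks have two or more nonzero coefficients. So the number of blocks with at most one is at least

$$
s'-s+q/2\ge q/2-(B-1)\ge q/4 .
$$

Let $U$ be the set of positions that these blocks leave uncovered. Then $|U|\le\delta n$. For each such block $u$, in layer $\ell$, (9) gives

$$
\sum_{i\in I_u}(|\bar z_i|-1)^2\le2L(\sigma_u-1)^2+2\sum_{i\in I_u}(z_i^\ell-\bar z_i)^2 .
$$

Summing over these blocks, $\sum_{i\notin U}(|\bar z_i|-1)^2\le2LQ$. Also $\|H\bar{\mathbf z}-\mathbf b\|_2^2\le LQ$.

Apply Lemma 9 on $U$. Outside $U$, use $1-\bar z_i^2\le2\big||\bar z_i|-1\big|$ and the Cauchy–Schwarz inequality. We obtain $\sum_i(1-\bar z_i^2)\le C\sqrt{nLQ}$. Consequently,

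$$
G=(\|\boldsymbol\sigma\|_2^2-s')+\frac{s'}n\sum_i(1-\bar z_i^2)\le Q+2\sqrt{s'Q}+Cs'\sqrt{Q/B}.
$$

Finally, $s'\le s'^2/B\lesssim sk/q=W$, since $B\asymp q$ and $k>\delta s/2$. ∎

## Appendix D. [Proofs of Lemmas 11 and 12]

**Proof of Lemma 11.** Say that two rows of $H$ conflict if they meet a common block. A row meets at most $\Delta R$ blocks, and a block meets at most $8L$ rows. So we can greedily label the rows with $L'=8\Delta RL$ labels such that distinct conflicting rows have different labels.

Let $\mathbf x$ consist of a uniform color $\chi\in[L]$, a uniform label $\chi'\in[L']$, and a separate uniform sign $\xi$ for each function below, all independent. Define

$$
\begin{aligned}
e_u^{(1)}&=\xi_u^{(1)}, & e_{\ell,i}^{(2)}&=\sqrt L\,\mathbf 1[i\text{ has color }\chi]\,\xi_{\ell,i}^{(2)},\\
e_r^{(3)}&=\sqrt{L'}\,\mathbf 1[r\text{ has label }\chi']\,\xi_r^{(3)},\qquad & e_i&=\sqrt L\,\mathbf 1[i\text{ has color }\chi]\,\xi_i .
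\end{aligned}
$$

These functions are orthonormal. Consider the linear map

$$
\begin{aligned}
\Phi(\mathbf w)={}&\sqrt{1-\lambda}\sum_u\sigma_ue_u^{(1)}+\frac1{\sqrt L}\sum_{\ell,i}(z_i^\ell-\bar z_i)e_{\ell,i}^{(2)}\\
&+\sqrt{\frac RL}\sum_r(H\bar{\mathbf z})_re_r^{(3)}+\sqrt{\frac{(\lambda+\mu)R}L}\sum_i\bar z_ie_i .
\end{aligned}
$$

Let $\mathbf w$ be the unit vector at $(u,\mathbf a)$. The block $u$ has exactly one position of color $\chi$ and meets at most one row of label $\chi'$. So the four terms are bounded in absolute value by $1$, $2$, $\Delta\sqrt{8\Delta}$ and $1$, respectively.

Put $K=4(4+\Delta\sqrt{8\Delta})$, and let $\phi_{u,\mathbf a}$ be this value of $\Phi$ divided by $K$. Then $|\phi_{u,\mathbf a}|\le1/4$, and $f_{\mathbf w}=\Phi(\mathbf w)/(Ks')$ for every $\mathbf w$. Define

$$
\eta_{\mathbf c}=\frac1{Ks'}\left[\frac1{\sqrt{1-\lambda}}\sum_ue_u^{(1)}+\sqrt{\frac RL}\sum_rb_re_r^{(3)}+\frac\mu{\sqrt{\lambda+\mu}}\sqrt{\frac RL}\sum_ic_ie_i\right],
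$$

and let $\eta_0$ be the same expression without the last sum.

The three terms in brackets are the corresponding terms of $\Phi(\mathbf w^{\mathbf c})$, multiplied by factors in $[0,2]$. Since $\mathbf w^{\mathbf c}$ is a sum of $s'$ unit vectors, we get $|\eta_0|,|\eta_{\mathbf c}|\le1/2$. The bound on $\beta$ follows from $R/L=s'/n$.

By orthonormality, up to terms that do not depend on $\mathbf w$, the quantity $(Ks')^2\mathcal E(f_{\mathbf w})$ equals

$$
\|\boldsymbol\sigma-\mathbf 1\|_2^2-\lambda\|\boldsymbol\sigma\|_2^2+\frac1L\sum_\ell\|\mathbf z^\ell-\bar{\mathbf z}\|_2^2+\frac RL\Big(\|H\bar{\mathbf z}-\mathbf b\|_2^2+\lambda\|\bar{\mathbf z}\|_2^2+\mu\|\bar{\mathbf z}-\mathbf c\|_2^2\Big).
$$

This is the right side of (6), and it vanishes at $\mathbf w^{\mathbf c}$. ∎

**Proof of Lemma 12.** The Kullback–Leibler divergence between signs with means $\eta$ and $\eta_0$ is at most $(\eta-\eta_0)^2/(1-\eta_0^2)$. So the mutual information between $\mathbf c$ and the sample $\mathcal D$ is at most $\frac43N\beta^2n\le n/16$. The conditional entropy therefore satisfies

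$$
\operatorname{Ent}(\mathbf c\mid\mathcal D)\ge n\ln2-n/8 .
$$

A sign with mean $t$ has entropy at most $\ln2-t^2/2$. By subadditivity of entropy, the posterior mean $\bar{\mathbf c}=\mathrm E[\mathbf c\mid\mathcal D]$ satisfies $\mathrm E\|\bar{\mathbf c}\|_2^2\le n/4$. Since the posterior mean minimizes the squared error,

$$
\mathrm E\|\hat{\mathbf c}-\mathbf c\|_2^2\ge n-\mathrm E\|\bar{\mathbf c}\|_2^2\ge3n/4 . \qquad ∎
$$
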